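\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotex}{{\frac{d}{dt}}}
\newcommand{\op}{\overline{p}}
\newcommand{\up}{\underline{p}}
\newcommand{\uq}{\underline{q}}
\newcommand{\ur}{\underline{r}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Contraction of the complete Extended Kalman Filter under a covariance bound: a sharp threshold on the innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous-time Extended Kalman Filter is studied as a single dynamical system, made of the estimate and the Riccati matrix, and driven by an arbitrary continuous measurement signal. The contraction theorem of Bonnabel and Slotine concerns a virtual system whose gain is frozen along one solution. It is extended here to solutions that each compute their own gain. The weights are assumed positive definite, the Riccati matrix bounded above along a reference solution, and the second derivatives of the model bounded near it. This solution is then locally exponentially stable whenever the supremum of its innovation is below an explicit threshold. When second derivatives are measured in a Frobenius norm, the threshold and the limiting rate are the best possible in terms of these bounds. Above the threshold the filter can be unstable although the virtual system contracts. For exact measurements and globally bounded second derivatives, the guaranteed radius of convergence to the true state is also doubled, and the new radius is optimal.
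\end{abstract}

\section{Introduction}

In the linear filter of Kalman and Bucy \cite{kalman}, the gain does not depend on the estimate. Two questions then have essentially the same answer: whether the estimate converges to the true state, and whether the filter forgets its initialization. The Extended Kalman Filter (EKF) separates these questions. It linearizes the model at its own estimate, so a change in the estimate alters the Riccati matrix and the gain, and the change in gain, multiplied by the innovation, acts back on the estimate. This loop disappears when the innovation is zero. Under persistent sensor errors or model errors it is always present.

Most deterministic work deals with the first question. Local convergence to the true state is proved in \cite{baras,song,boutayeb,reif} through bounds on the Riccati matrix, and in \cite{krener} for uniformly observable systems. Bonnabel and Slotine \cite{BS} approached the second question by contraction theory \cite{lohmiller} and virtual systems \cite{wang,jouffroy}. Their main theorem gives a region in which trajectories converge to the estimate, but all these trajectories share one gain, so the loop is left open. Del Moral, Kurtzmann and Tugaut \cite{DKT} closed the loop in a stochastic setting, for a uniformly stable drift and a linear isotropic sensor observing the whole state.

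Here the loop is closed for nonlinear drifts and output maps, with no assumption of stability or of full observation. The discrepancy between two solutions is measured by the Kullback--Leibler divergence of the associated Gaussian laws, with an adjustable weight on the covariance part. An exact identity shows that this part dissipates the squared difference of the two gains, which is precisely the term that the virtual system omits.

Three groups of results follow. First, the theorem of \cite{BS} is extended to pairs of solutions of the complete filter with bounded Riccati matrices, Lipschitz Jacobians and a small enough innovation (Theorem \ref{main}). A global version holds for linear outputs and a weakly nonlinear drift (Corollary \ref{global}).

Second, the admissible innovation is determined exactly. Let the weights satisfy $Q\geq\uq I>0$ and $R\geq \ur I>0$, let $P\leq\op I$ along one solution, and let $L_A,L_C$ be Lipschitz constants, in Frobenius norm, of the two Jacobians near it. This solution is locally exponentially stable if
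$$
\sup_{t\geq0}\norm{R^{-1/2}(y_m-h(\hat x,t))}<\nu_*=\frac{\uq}{2\op^2}\Bigl(\frac{L_A^2}{\uq}+\frac{L_C^2}{\ur}\Bigr)^{-1/2},
$$
with an explicit region and rate (Theorem \ref{threshold}). Over this class of systems, neither $\nu_*$ nor the limiting rate can be increased (Theorem \ref{sharp}). A variant uses operator norms only, and is independent of the dimension and sharp up to an absolute factor (Theorem \ref{dimfree}).

Third, under the same assumptions with global derivative bounds, the radius guaranteed in \cite{BS} for convergence to the true state is doubled, and the rate $\uq/(2\op)$ holds throughout the larger ball. Both values are optimal (Corollary \ref{basin}).

Section \ref{general} contains the general inequalities, Section \ref{conditions} the explicit conditions and their optimality, and Section \ref{links} a comparison with earlier work.

\section{General contraction results for the complete filter}\label{general}

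The model is $\dotex x=f(x,t)$ with output $h(x,t)$, where $x\in\RR^n$ and $f,h$ are smooth. Let $A(x,t)$ and $C(x,t)$ be the Jacobians of $f$ and $h$ with respect to $x$. Given a measurement signal $y_m$, the EKF reads
\begin{align}
\dotex\hat x&=f(\hat x,t)+K\nu,\qquad \nu=y_m(t)-h(\hat x,t),\quad K=PC(\hat x,t)^TR^{-1},\label{ekf1}\\
\dotex P&=A(\hat x,t)P+PA(\hat x,t)^T+Q-KRK^T.\label{ekf2}
\end{align}
The matrices $Q,R$ are constant and positive definite, with smallest eigenvalues $\uq,\ur$. The signal $y_m$ is continuous and need not be produced by the model. A \emph{solution} is a pair satisfying \eqref{ekf1}-\eqref{ekf2} for this signal, with $P(0)>0$. Its matrix remains positive definite as long as it exists, because $\dotex P=FP+PF^T+Q+KRK^T$ with $F=A-KC$.

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm v_M^2=v^TMv$. In the proofs we take $R=I$ and $\ur=1$. This amounts to multiplying $h$ and $y_m$ by $R^{-1/2}$ and dividing the bounds on derivatives of $h$ by $\sqrt{\ur}$.

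\paragraph*{Assumption 1} A reference solution $(\hat x,P)$ is defined for all $t\geq0$ and satisfies $P(t)\leq\op I$. We set $\gamma_0=\uq/(2\op)$.

\medskip
This is Assumption 1 of \cite{BS} without the lower bound on $P$. It is used mainly through the inequality $Q\geq2\gamma_0P$.

Now let $(x_1,P_1)$ and $(x_2,P_2)$ be any two solutions, with Jacobians $A_i,C_i$, gains $K_i$ and innovations $\nu_i$. A tilde denotes a difference: $\tilde x=x_2-x_1$, $\tilde K=K_2-K_1$, and so on. The virtual system attached to the first solution is
\begin{equation}\label{virtual}
\dotex z=f(z,t)+K_1(t)\bigl(y_m(t)-h(z,t)\bigr).
\end{equation}
The estimate $x_2$ satisfies it only up to the term $\tilde K\nu_2$. In terms of the remainders
$$\phi=f(x_2,t)-f(x_1,t)-A_1\tilde x,\qquad \chi=h(x_2,t)-h(x_1,t)-C_1\tilde x,$$
we have
\begin{equation}\label{error}
\dotex\tilde x=(A_1-K_1C_1)\tilde x+\phi-K_1\chi+\tilde K\nu_2 .
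\end{equation}
For a weight $c>0$, the discrepancy between the solutions is measured by
\begin{equation}\label{W}
W=V+cD,\quad V=\norm{\tilde x}^2_{P_1^{-1}},\quad D=\tr(P_1^{-1}P_2)-n-\ln\det(P_1^{-1}P_2).
\end{equation}
For $c=1$ this is twice the Kullback--Leibler divergence between two Gaussian laws. For infinitesimally close solutions it reduces to the Riemannian metric $\delta x^TP^{-1}\delta x+\frac c2\tr((P^{-1}\delta P)^2)$, whose first term is the metric of \cite{BS}.

\subsection{Main result}

Two lemmas prepare the theorem. Put
$$
Y=P_1^{-1}-P_2^{-1},\qquad j=\norm{Q^{1/2}YP_2^{1/2}}_F,\qquad k=\norm{P_1^{-1/2}\tilde KR^{1/2}}_F,
$$
\begin{equation}\label{Gamma}
\Gamma=-\norm{P_1^{-1}\tilde x}_Q^2+2\tilde x^TP_1^{-1}\phi-\norm{C_1\tilde x+\chi}^2_{R^{-1}}+\norm\chi^2_{R^{-1}}.
\end{equation}

\begin{lem}\label{identities}
Any two solutions satisfy
\begin{align}
\dot V&=\Gamma+2\tilde x^TP_1^{-1}\tilde K\nu_2,\label{dV}\\
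\dot D&=-k^2-j^2+2\tr(Y\tilde AP_2)+\norm{R^{-1/2}\tilde CP_2^{1/2}}_F^2.\label{dD}
\end{align}
If $x_2$ is instead a trajectory of \eqref{virtual}, then $\dot V=\Gamma$.
\end{lem}

\paragraph{Proof}
We have $\dot V=2\tilde x^TP_1^{-1}\dot{\tilde x}-\tilde x^TP_1^{-1}\dot P_1P_1^{-1}\tilde x$. Insert \eqref{error} and \eqref{ekf2}. The terms in $A_1$ cancel, and those in $C_1$ add up to $-\norm{C_1\tilde x}^2-2\chi^TC_1\tilde x$. This gives \eqref{dV}. For a trajectory of \eqref{virtual} the term $\tilde K\nu_2$ is absent.

Next let $Y'=P_1^{-1}P_2P_1^{-1}-P_1^{-1}$, so that
$$\dot D=\tr(Y\dot P_2)-\tr(Y'\dot P_1).$$
Since $P_1Y'=P_2Y$, the terms in $A_1,A_2$ give $2\tr(Y\tilde AP_2)$. Since $Y'-Y=YP_2Y$, the terms in $Q$ give $-j^2$. What remains is $\tr(K_1^TY'K_1)-\tr(K_2^TYK_2)$, that is,
$$
\tr(C_1P_2C_1^T)+\tr(C_2P_2C_2^T)-\tr(K_1^TP_1^{-1}K_1)-\tr(K_2^TP_1^{-1}K_2).
$$
The cross terms needed to complete the two squares coincide, because $K_1^TP_1^{-1}K_2=C_1P_2C_2^T$. The expression therefore equals $\tr(\tilde CP_2\tilde C^T)-k^2$. \hfill$\square$

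\begin{lem}\label{coercive}
If $P_1,P_2\leq\op I$, then $j^2\geq4\gamma_0D$ and $\norm{P_2-P_1}_F^2\leq2\op^2D$.
\end{lem}

\paragraph{Proof}
Let $s_1,\dots,s_n>0$ be the eigenvalues of $P_1^{-1}P_2$, so that $D=\sum(s_l-1-\ln s_l)$. We have $j^2=\tr(QYP_2Y)$ and $Q\geq2\gamma_0(\frac23P_1+\frac13P_2)$. As $YP_2=P_1^{-1}P_2-I$ and $YP_1=I-P_2^{-1}P_1$, it follows that
$$
j^2\geq2\gamma_0\sum_l\Bigl(\frac{2(s_l-1)^2}{3s_l}+\frac{(s_l-1)^2}{3}\Bigr).
$$
The function $\frac{2(s-1)^2}{3s}+\frac{(s-1)^2}{3}-2(s-1-\ln s)$ vanishes at $s=1$ and has derivative $2(s-1)^3/(3s^2)$. It is thus nonnegative, which proves the first claim.

For the second, $D$ is the remainder at $P_2$ of the first-order Taylor expansion of $-\ln\det$ about $P_1$. At any $0<X\leq\op I$, the second derivative of $-\ln\det$ in a symmetric direction $E$ is $\norm{X^{-1/2}EX^{-1/2}}_F^2\geq\norm E_F^2/\op^2$. \hfill$\square$

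\medskip
Given $L_A,L_C\geq0$, define for $\gamma<2\gamma_0$
\begin{equation}\label{omega}
\omega(\gamma)=\op\Bigl(\frac{2\gamma_0}{2\gamma_0-\gamma}\,\frac{L_A^2}{\uq}+\frac{L_C^2}{\ur}\Bigr)^{1/2}.
\end{equation}

\begin{thm}\label{main}
Consider two solutions on an interval $[0,T)$, with $P_1,P_2\leq\op I$ and $\norm{\nu_2}_{R^{-1}}\leq\bar\nu$. Let $0<\rho\leq\infty$, and suppose that at every time at which $\norm{\tilde x}\leq\rho$,
\begin{equation}\label{hyp}
\Gamma\leq-2\mu V,\qquad\norm{\tilde A}_F\leq L_A\norm{\tilde x},\qquad\norm{\tilde C}_F\leq L_C\norm{\tilde x}.
\end{equation}
Let $0\leq\gamma<2\gamma_0$ and $c>0$ satisfy
\begin{equation}\label{balance}
2\gamma+\bar\nu^2/c+c\,\omega(\gamma)^2\leq2\mu .
\end{equation}
If $W(0)<\rho^2/\op$, then $\norm{\tilde x(t)}<\rho$ and $W(t)\leq e^{-2\gamma t}W(0)$ on $[0,T)$.
\end{thm}

A weight satisfying \eqref{balance} exists whenever $\gamma+\bar\nu\omega(\gamma)<\mu$. If $\bar\nu\omega(\gamma)>0$, the best one is $c=\bar\nu/\omega(\gamma)$.

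\paragraph{Proof}
Consider a time at which $\norm{\tilde x}\leq\rho$. By \eqref{dV},
$$
\dot V\leq-2\mu V+2\bar\nu k\sqrt V\leq(-2\mu+\bar\nu^2/c)V+ck^2 .
$$
Since $\norm{\tilde x}^2\leq\op V$, the Cauchy--Schwarz inequality gives
$$
\tr(Y\tilde AP_2)\leq j\,\norm{Q^{-1/2}\tilde AP_2^{1/2}}_F\leq j\,\op L_A\sqrt{V/\uq},
$$
and the last term of \eqref{dD} is at most $\op^2L_C^2V$. Lemma \ref{coercive} gives $2\gamma D\leq\gamma j^2/(2\gamma_0)$. Hence
\begin{align*}
\dot D+2\gamma D&\leq-k^2-\Bigl(1-\frac{\gamma}{2\gamma_0}\Bigr)j^2+2j\,\op L_A\sqrt{V/\uq}+\op^2L_C^2V\\
&\leq-k^2+\omega(\gamma)^2V,
\end{align*}
by maximizing over $j$. In $\dot V+c\dot D$ the terms in $k^2$ cancel, and \eqref{balance} leaves $\dot W\leq-2\gamma W$. Up to a first time at which $\norm{\tilde x}=\rho$ we would then have $\norm{\tilde x}^2\leq\op W(0)<\rho^2$. So there is no such time. \hfill$\square$

\begin{rem}
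The hypothesis of \cite[Theorem 1]{BS}, with rate $\mu$, states that the Jacobian $G=A(z,t)-K_1C(z,t)$ of \eqref{virtual} satisfies
$$P_1^{-1}G+G^TP_1^{-1}+\dotex(P_1^{-1})\leq-2\mu P_1^{-1}\quad\text{for }\norm{z-x_1}\leq\rho .$$
Integration along the segment from $x_1$ to $x_2$ gives the first inequality of \eqref{hyp}. When $\tilde K\nu_2$ is absent, $D$ is not needed, and the proof with $W=V$ gives the convergence statement of that theorem. Letting the gain vary thus costs at most $\bar\nu\omega(\gamma)$ in rate.
\end{rem}

\begin{rem}
Occasional large innovations are allowed. Suppose only that $\int_0^T(\norm{\nu_2}^2_{R^{-1}}-\bar\nu^2)_+\,dt\leq B$. The same computation gives $W(t)\leq e^{B/c-2\gamma t}W(0)$, provided $e^{B/c}W(0)<\rho^2/\op$.
\end{rem}

Theorem \ref{main} asks for a bound on both Riccati matrices. The next lemma transfers the bound from the reference solution to the other one.

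\begin{lem}\label{transfer}
Let Assumption 1 hold, let $(z,\Pi)$ be a solution on $[0,T)$, and let $0<\theta<1$. Put $\Delta_A=A(z,t)-A(\hat x,t)$ and $\Delta_C=C(z,t)-C(\hat x,t)$, and suppose that on $[0,T)$
\begin{equation}\label{small}
2\op\norm{\Delta_A}+\frac{\op^2}{\theta\ur}\norm{\Delta_C}^2\leq\theta\uq .
\end{equation}
If $\Pi(0)\leq\Lambda_0P(0)$ with $\Lambda_0\geq1/(1-\theta)$, then $\Pi(t)\leq\Lambda(t)P(t)$ on $[0,T)$, where
$$
\Lambda(t)=\frac1{1-\theta}+\Bigl(\Lambda_0-\frac1{1-\theta}\Bigr)e^{-2\gamma_0(1-\theta)t}.
$$
\end{lem}

\paragraph{Proof}
Write $A_z,C_z$ for the Jacobians at $z$, and $C=C(\hat x,t)$. The matrix $X=\Lambda P$ satisfies $\dot X=A_zX+XA_z^T+Q-XC_z^TC_zX+S$, with
$$
S=\dot\Lambda P+(\Lambda-1)Q-\Lambda\bigl[\Delta_AP+P\Delta_A^T+P(C^TC-\Lambda C_z^TC_z)P\bigr].
$$
We have $C^TC\leq\frac1{1-\theta}C_z^TC_z+\frac1\theta\Delta_C^T\Delta_C$ and $\Lambda\geq\frac1{1-\theta}$. By \eqref{small} the bracket is therefore at most $\theta Q$, and
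$$
S\geq\dot\Lambda P+((1-\theta)\Lambda-1)Q\geq\bigl[\dot\Lambda+2\gamma_0((1-\theta)\Lambda-1)\bigr]P=0 .
$$
The difference $E=X-\Pi$ solves $\dot E=HE+EH^T+S$ with $H=A_z-\frac12(X+\Pi)C_z^TC_z$. Since $E(0)\geq0$, variation of constants gives $E\geq0$. \hfill$\square$

\subsection{The case of a linear output map}

For a linear output, Corollary 1 of \cite{BS} gives global convergence of the virtual system when the Jacobian of the drift varies little. Its counterpart below is global in the initial estimate and in the initial Riccati matrix.

\begin{cor}\label{global}
Let Assumption 1 hold, with $\norm\nu_{R^{-1}}\leq\bar\nu$ along the reference solution. Suppose that $h(x,t)=C(t)x$, and that for all $z,z',t$
$$
\norm{A(z,t)-A(z',t)}\leq\delta,\qquad\norm{A(z,t)-A(z',t)}_F\leq L_A\norm{z-z'},
$$
where $0<\delta<\gamma_0/2$ and $\bar\nu\,\op L_A/\sqrt{\uq}<(1-\delta/\gamma_0)(\gamma_0-2\delta)$. Then there is $\gamma>0$ such that every solution $(z,\Pi)$ exists for all $t\geq0$ and satisfies $\norm{z-\hat x}+\norm{\Pi-P}_F=O(e^{-\gamma t})$.
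\end{cor}

\paragraph{Proof}
Condition \eqref{small} always holds with $\theta=\delta/\gamma_0$, so $\Pi$ is bounded by Lemma \ref{transfer}. The equation for $z$ then has linear growth on bounded time intervals, and the solution is global. Moreover, for any $p'>\op/(1-\theta)$ we have $\Pi\leq p'I$ after a finite time.

From that time on, apply Theorem \ref{main} with $(x_1,P_1)=(z,\Pi)$, $(x_2,P_2)=(\hat x,P)$, $\rho=\infty$, $L_C=0$, and $p'$ in place of $\op$. Here $\chi=0$ and $\norm\phi\leq\delta\norm{\tilde x}\leq\delta p'\norm{\Pi^{-1}\tilde x}$. If $2\delta p'<\uq$, this gives
$$
\Gamma\leq-(\uq-2\delta p')\norm{\Pi^{-1}\tilde x}^2\leq-2\mu V,\qquad\mu=\frac{\uq}{2p'}-\delta .
$$
As $p'$ decreases to $\op/(1-\theta)$, $\mu$ tends to $\gamma_0-2\delta>0$. By hypothesis we can thus fix $p'$ with $\bar\nu p'L_A/\sqrt{\uq}<\mu$. Then \eqref{balance} holds for some $\gamma,c>0$ that do not depend on the solution. Lemma \ref{coercive} converts the decay of $W$ into the stated bound. \hfill$\square$

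\section{Sharp conditions for exponential convergence}\label{conditions}

The constants of Theorem \ref{main} become explicit once the second derivatives of $f$ and $h$ are bounded, as in Assumption 2 of \cite{BS}. We write this condition in Lipschitz form.

\paragraph*{Assumption 2} There are $0<\alpha\leq\infty$ and $\kappa_A,\kappa_C\geq0$ such that, for all $t\geq0$ and all $z,z'$ within distance $\alpha$ of $\hat x(t)$,
$$
\norm{A(z,t)-A(z',t)}\leq\kappa_A\norm{z-z'},\qquad\norm{C(z,t)-C(z',t)}\leq\kappa_C\norm{z-z'}.
$$

From here on, $L_A,L_C$ denote constants for which the same inequalities hold in Frobenius norm. This is no further restriction, since $\sqrt n\,\kappa_A$ and $\sqrt n\,\kappa_C$ always qualify. Let $\zeta$ be the positive root of
\begin{equation}\label{zeta}
\frac{\op^2\kappa_C^2}{\ur}\zeta^2+2\op\kappa_A\zeta=\uq,
\end{equation}
with $\zeta=\infty$ if $\kappa_A=\kappa_C=0$. Let
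$$
\mu_{\op}(s)=\frac{\uq}{2\op}-\frac{\kappa_A}{2}s-\frac{\op\kappa_C^2}{8\ur}s^2 .
$$
This function is concave and nonincreasing for $s\geq0$. It equals $\gamma_0$ at $0$, and vanishes at $2\zeta$ when $\zeta$ is finite.

\begin{lem}\label{rate}
Let Assumption 2 hold. If $x_1,x_2$ are within distance $\alpha$ of $\hat x$, $P_1\leq\op I$ and $\mu_{\op}(\norm{\tilde x})\geq0$, then $\Gamma\leq-2\mu_{\op}(\norm{\tilde x})V$.
\end{lem}

\paragraph{Proof}
Let $\ell=\norm{P_1^{-1}\tilde x}$, so that $\norm{\tilde x}\leq\op\ell$ and $V\leq\op\ell^2$. Taylor's formula gives $\norm\phi\leq\frac12\kappa_A\norm{\tilde x}^2$ and $\norm\chi\leq\frac12\kappa_C\norm{\tilde x}^2$. By \eqref{Gamma},
$$
\Gamma\leq-\uq\ell^2+\kappa_A\ell\norm{\tilde x}^2+\tfrac14\kappa_C^2\norm{\tilde x}^4\leq-2\op\ell^2\mu_{\op}(\norm{\tilde x}),
$$
and the claim follows. \hfill$\square$

\subsection{A threshold on the innovation}

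For $\bar\nu\geq0$, let $\gamma_*$ be the unique solution in $(-\infty,\gamma_0]$ of
\begin{equation}\label{gstar}
\gamma_*+\bar\nu\,\omega(\gamma_*)=\gamma_0 .
\end{equation}
It is well defined because the left side increases continuously from $-\infty$ to a value at least $\gamma_0$. It is positive exactly when $\bar\nu<\nu_*$, where $\nu_*=\gamma_0/\omega(0)$ is the number given in the introduction (infinite if $L_A=L_C=0$). The hypotheses of the next theorem bear on the reference solution only.

\begin{thm}\label{threshold}
Let Assumptions 1 and 2 hold, with $\norm\nu_{R^{-1}}\leq\bar\nu<\nu_*$ along the reference solution. For every $0<\gamma<\gamma_*$ there are $c>0$ and $0<\theta<1/2$ such that
\begin{equation}\label{ctheta}
2\gamma+\frac{\bar\nu^2}{c}+\frac{c}{(1-\theta)^2}\,\omega\Bigl(\frac\gamma{1-\theta}\Bigr)^2\leq(2-3\theta)\gamma_0 .
\end{equation}
Fix such a pair. For a solution $(z,\Pi)$, define $W$ by \eqref{W} with $(x_1,P_1)=(z,\Pi)$ and $(x_2,P_2)=(\hat x,P)$. If
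$$
(1-\theta)\Pi(0)\leq P(0),\qquad W(0)<(1-\theta)\min(\alpha,\theta\zeta)^2/\op,
$$
then $(z,\Pi)$ exists for all $t\geq0$, satisfies $(1-\theta)\Pi\leq P$, and
\begin{equation}\label{decay}
W(t)\leq e^{-2\gamma t}W(0).
\end{equation}
In particular $\norm{z-\hat x}$ and $\norm{\Pi-P}_F$ are $O(e^{-\gamma t})$.
\end{thm}

\paragraph{Proof}
Since $\gamma+\bar\nu\omega(\gamma)<\gamma_0$, inequality \eqref{ctheta} holds strictly at $\theta=0$ for some $c$. It therefore holds for small $\theta>0$.

Put $p'=\op/(1-\theta)$ and $\rho=\min(\alpha,\theta\zeta)$. Initially $\norm{\tilde x}^2\leq p'W(0)<\rho^2$. Let $[0,T)$ be the largest interval on which the solution exists and $\norm{\tilde x}<\rho$. On it, \eqref{zeta} implies \eqref{small}, so Lemma \ref{transfer} gives $\Pi\leq P/(1-\theta)\leq p'I$. Using \eqref{zeta} again and $\theta<1/2$, we find for $s\leq\theta\zeta$
$$
\frac{\kappa_A}2s+\frac{p'\kappa_C^2}{8}s^2\leq\frac\theta2\gamma_0,\qquad\text{hence}\qquad\mu_{p'}(s)\geq\Bigl(1-\frac32\theta\Bigr)\gamma_0>0 .
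$$
Lemma \ref{rate}, with $p'$ in place of $\op$, thus gives \eqref{hyp} with $\mu=(1-\frac32\theta)\gamma_0$. The same replacement turns $\omega(\gamma)$ into $\omega(\gamma/(1-\theta))/(1-\theta)$, so that \eqref{balance} becomes \eqref{ctheta}. Theorem \ref{main} yields \eqref{decay} on $[0,T)$.

Consequently $\Pi$ is bounded and $\norm{\tilde x}^2\leq p'W(0)<\rho^2$ on $[0,T)$, which forces $T=\infty$. The last claim follows from Lemma \ref{coercive}. \hfill$\square$

\subsection{Optimality of the threshold and of the rate}

\begin{thm}\label{sharp}
Let $\op,\uq,\ur>0$ and $L_A,L_C,\bar\nu\geq0$ be arbitrary. There are a time-invariant planar model with quadratic $f,h$ and scalar output, a constant signal $y_m$, and an equilibrium of \eqref{ekf1}-\eqref{ekf2} with the following properties. Assumptions 1 and 2 hold with these constants and with $\alpha=\infty$, $\kappa_A=L_A/\sqrt2$, $\kappa_C=L_C$. The innovation satisfies $\norm\nu_{R^{-1}}=\bar\nu$. The linearization of the filter has the eigenvalue $-\gamma_*$.

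Hence, for $\gamma>\gamma_*$, estimate \eqref{decay} holds on no neighborhood of this equilibrium, even with a constant factor. If $\bar\nu>\nu_*$, the equilibrium is unstable.
\end{thm}

\paragraph{Proof}
Take $Q=\uq I$ and $R=\ur$. Divide the state by $\sqrt{\op}$ and $P$ by $\op$, multiply time by $\uq/\op$, and multiply the output by $\sqrt{\op/(\uq\,\ur)}$. This multiplies all rates, and the product $\bar\nu\omega$, by $\op/\uq$. It reduces the problem to $\op=\uq=\ur=1$, where
$$\gamma_0=\tfrac12,\qquad\omega(\gamma)^2=\frac{L_A^2}{1-\gamma}+L_C^2 .$$
Let $b=L_A/\sqrt2$, let $s$ be a real parameter, and write $x=(u,v)$. Set
$$
f=\begin{pmatrix}-\frac12u+buv\\[2pt] \frac{s^2-1}2v-s\bar\nu+\frac b2(u^2-v^2)\end{pmatrix},\qquad h=sv+\frac{L_C}2u^2,\qquad y_m=\bar\nu .
$$
Then
$$
A=\begin{pmatrix}-\frac12+bv&bu\\ bu&\frac{s^2-1}2-bv\end{pmatrix},\qquad C=(L_Cu,\ s),
$$
which have the announced Lipschitz constants. Substitution shows that $\hat x=0$, $P=I$ is an equilibrium with innovation $\bar\nu$.

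Let $w$ denote the off-diagonal entry of $P$. In the linearized filter, $u$ and $w$ form the closed subsystem
\begin{equation}\label{lin}
\dot u=-\tfrac12u+\bar\nu(L_Cu+sw),\qquad\dot w=(2b-sL_C)u-(1+\tfrac12s^2)w .
\end{equation}
Its eigenvalues are therefore eigenvalues of the whole linearization. If $b=0$, take $s=0$. Then $-\frac12+\bar\nu L_C=-\gamma_*$ is an eigenvalue. If $b>0$, take
$$w_*=\frac{b}{1-\gamma_*},\qquad s=\frac{\omega(\gamma_*)-L_C}{w_*}.$$
At $(u,w)=(1,w_*)$, equations \eqref{lin} give $\dot u=-\frac12+\bar\nu\omega(\gamma_*)=-\gamma_*$, and
\begin{align*}
2w_*\dot w&=4bw_*-2w_*^2-\bigl[(L_C+sw_*)^2-L_C^2\bigr]\\
&=4bw_*-2w_*^2-2bw_*=-2\gamma_*w_*^2 .
\end{align*}
So $(1,w_*)$ is an eigenvector with eigenvalue $-\gamma_*$.

Near the equilibrium, $W$ is comparable to the squared Euclidean distance. Since the flow is differentiable, an estimate with rate $\gamma$ on a neighborhood passes to the linearization, and forces $\gamma\leq\gamma_*$. If $\bar\nu>\nu_*$, the eigenvalue $-\gamma_*$ is positive, which implies instability. \hfill$\square$

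\medskip
Adding unobserved coordinates with $\dot x_i=-\gamma_0x_i$ gives the same conclusion in every dimension $n\geq2$.

\subsection{A dimension-free condition}

If only $\kappa_A,\kappa_C$ are known, passing to Frobenius norms can cost a factor $\sqrt n$ in the threshold. A different argument replaces this factor by $\sqrt3$. Let
$$
\omega_0=\op\Bigl(\frac{\kappa_A^2}{\uq}+\frac{\kappa_C^2}{\ur}\Bigr)^{1/2},\qquad d=\norm{z-\hat x}_{\Pi^{-1}}+\norm{P^{-1/2}(P-\Pi)\Pi^{-1/2}} .
$$

\begin{thm}\label{dimfree}
Let Assumptions 1 and 2 hold, with $\norm\nu_{R^{-1}}\leq\bar\nu$ along the reference solution. Let $0<\gamma<\gamma_0$ satisfy
\begin{equation}\label{dfcond}
\gamma+\bar\nu\,\omega_0\sqrt{\frac{3\gamma_0-\gamma}{\gamma_0-\gamma}}<\gamma_0,
\end{equation}
which is possible whenever $\sqrt3\,\omega_0\bar\nu<\gamma_0$. There are $\varepsilon,M>0$, depending only on $\op,\uq,\ur,\alpha,\kappa_A,\kappa_C,\bar\nu,\gamma$, such that every solution $(z,\Pi)$ with $d(0)\leq\varepsilon$ exists for all $t\geq0$ and satisfies $d(t)\leq Me^{-\gamma t}d(0)$.
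\end{thm}

\paragraph{Proof}
Again let $(x_1,P_1)=(z,\Pi)$ and $(x_2,P_2)=(\hat x,P)$. For $0<\theta<1$ put $p'=\op/(1-\theta)$ and $\omega'=\omega_0/(1-\theta)$, and define for $\tau>\gamma$
$$
\Psi(\tau,U)=\omega'U\sqrt{\tau/2}+\frac{\bar\nu^2}{4c}+c\,\omega'^2\,\frac{3\tau-\gamma}{\tau-\gamma}+\gamma-\tau .
$$
By \eqref{dfcond} we can choose $c>0$, then $\theta$, then $U_*>0$, such that
$$
(1-\theta)\gamma_0>\gamma,\qquad\Psi((1-\theta)\gamma_0,U_*)\leq0,\qquad\sqrt{p'}\,U_*<\min(\alpha,\theta\zeta).
$$
Since $\Psi/\tau$ is nonincreasing in $\tau$, we have $\Psi\leq0$ for all $\tau\geq(1-\theta)\gamma_0$ and $0\leq U\leq U_*$.

We may assume $d(0)>0$. Let $U(t)=(2+\sqrt c)\,d(0)e^{-\gamma t}$. The second term of $d$ is the largest value of $|s^{1/2}-s^{-1/2}|$ over the eigenvalues $s$ of $\Pi^{-1}P$. So $\varepsilon$ can be chosen to ensure $(1-\theta)\Pi(0)\leq P(0)$ and $U(0)\leq U_*$. We work on an initial interval on which $\norm{\tilde x}_{P_1^{-1}}\leq U$ and $\norm{\tilde x}\leq\min(\alpha,\theta\zeta)$. There $P_1,P_2\leq p'I$ by Lemma \ref{transfer}. Hence $\norm{\tilde x}\leq\sqrt{p'}\,U$, and the second constraint is never reached.

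Let $\lambda$ be any nonzero solution of $\dot\lambda=-(A_1-K_1C_1)^T\lambda$, and set
$$
N=\norm\lambda_{P_1},\quad\xi=(P_2-P_1)\lambda,\quad Z=\norm\xi_{P_2^{-1}},\quad m=\tilde K^T\lambda=C_2\xi+\tilde CP_1\lambda .
$$
Then $\dot N=\tau N$, where $2\tau N^2=\norm\lambda_Q^2+\norm{K_1^T\lambda}^2$. In particular $\tau\geq(1-\theta)\gamma_0$. By the Cauchy--Schwarz inequality, all vectors $a,a'$ satisfy
\begin{equation}\label{cs}
|\lambda^T(a-K_1a')|\leq\sqrt{2\tau}\,N\bigl(\norm a^2/\uq+\norm{a'}^2\bigr)^{1/2}.
\end{equation}
With \eqref{error} this gives
\begin{equation}\label{dl}
\dotex(\lambda^T\tilde x)=\lambda^T(\phi-K_1\chi)+m^T\nu_2\leq\omega'NU^2\sqrt{\tau/2}+\bar\nu\norm m .
\end{equation}
The Riccati equations give $\dotex(P_1\lambda)=(A_1P_1+Q)\lambda$, and then
$$
\dot\xi=A_2\xi-K_2m+\tilde AP_1\lambda+P_2(\tilde A-K_1\tilde C)^T\lambda .
$$
Put $\eta=P_2^{-1}\xi$. Using $\norm{C_2\xi}^2-2m^TC_2\xi=\norm{\tilde CP_1\lambda}^2-\norm m^2$, we obtain
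$$
\dotex Z^2=-\norm m^2+\norm{\tilde CP_1\lambda}^2-\norm\eta_Q^2+2\eta^T\tilde AP_1\lambda+2\lambda^T(\tilde A-K_1\tilde C)\xi .
$$
The two terms in $\eta$ add up to at most $\norm{\tilde AP_1\lambda}^2/\uq$. Moreover $\norm{P_1\lambda}\leq\sqrt{p'}N$ and $\norm\xi\leq\sqrt{p'}Z$. By Assumption 2 and \eqref{cs},
\begin{equation}\label{dZ}
\dotex Z^2\leq-\norm m^2+\omega'^2N^2U^2+2\sqrt{2\tau}\,\omega'NUZ .
\end{equation}

Now consider $J=\lambda^T\tilde x+cZ^2/(NU)-NU$. We have $\dotex(NU)=(\tau-\gamma)NU$, together with
$$
\bar\nu\norm m-\frac{c\norm m^2}{NU}\leq\frac{\bar\nu^2NU}{4c},\qquad
2\sqrt{2\tau}\,\omega'NUZ-(\tau-\gamma)Z^2\leq\frac{2\tau\,\omega'^2N^2U^2}{\tau-\gamma}.
$$
So \eqref{dl} and \eqref{dZ} yield $\dot J\leq NU\,\Psi(\tau,U)\leq0$. Initially $J/(NU)\leq d/U+c\,d^2/U^2-1<0$. Thus $J<0$ throughout the interval, for every choice of $\lambda$.

At a given time, $\lambda$ can be any nonzero vector. If $\norm{\tilde x}_{P_1^{-1}}$ reached $U$, the choice $\lambda=P_1^{-1}\tilde x$ at the first such time would give $J\geq0$. So $\norm{\tilde x}_{P_1^{-1}}<U$ as long as the solution exists, and the solution is global. Finally, choosing the sign of $\lambda$ so that $\lambda^T\tilde x\geq0$ gives $Z\leq NU/\sqrt c$ for all $\lambda$. Hence $d\leq(1+c^{-1/2})U$. \hfill$\square$

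\medskip
For $\kappa_C=0$, the example of Theorem \ref{sharp} is unstable as soon as $\sqrt2\,\omega_0\bar\nu>\gamma_0$. The best absolute constant in the condition $\sqrt3\,\omega_0\bar\nu<\gamma_0$ therefore lies between $\sqrt2$ and $\sqrt3$. We have not determined it.

\subsection{Convergence to the true state}

When $y_m$ is the exact output of a trajectory $x$ of the model, $x$ solves the virtual system, and no condition on the innovation is needed.

\begin{cor}\label{basin}
Let Assumptions 1 and 2 hold. Let $z$ be a trajectory of the virtual system attached to $(\hat x,P)$, for instance the true state under exact measurements, and put $\sigma=\sqrt{\op}\,\norm{z-\hat x}_{P^{-1}}$. If $\sigma(0)<\min(\alpha,2\zeta)$, then for all $t\geq0$
\begin{equation}\label{basinbound}
\norm{z-\hat x}\leq\sigma(t)\leq\sigma(0)\min\Bigl(e^{-\mu_{\op}(\sigma(0))t},\ \frac{e^{-\gamma_0t}}{1-\sigma(0)/(2\zeta)}\Bigr).
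\end{equation}
For $\alpha=\infty$ and any $\op,\uq,\ur,\kappa_A,\kappa_C$, neither $2\zeta$ nor $\gamma_0$ can be replaced by a larger number.
\end{cor}

\paragraph{Proof}
The case $\sigma(0)=0$ is trivial, and otherwise $\sigma>0$ by uniqueness. While $\sigma<\min(\alpha,2\zeta)$, Lemmas \ref{identities} and \ref{rate} give $\dot\sigma\leq-\mu_{\op}(\sigma)\sigma$. So $\sigma$ decreases, this inequality persists, and the first bound follows. By concavity $\mu_{\op}(\sigma)\geq\gamma_0(1-\sigma/(2\zeta))$. Hence $g=1/\sigma-1/(2\zeta)$ satisfies $\dot g\geq\gamma_0g$, which gives the second bound.

For optimality take $n=1$, $Q=\uq$ and $R=\ur$. If $\zeta$ is finite, let
$$
f(x)=\tfrac12\kappa_A\,x(x-2\zeta),\qquad h(x)=\tfrac12\kappa_C\,x(x-2\zeta).
$$
The trajectory $x\equiv2\zeta$ produces $y_m=0$. By \eqref{zeta}, $\hat x\equiv0$, $P\equiv\op$ solves the filter equations, and $\sigma\equiv2\zeta$. For the rate, let $f(x)=-\gamma_0x$, $h=0$ and $P\equiv\op$. The error is then proportional to $e^{-\gamma_0t}$. \hfill$\square$

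\medskip
In the first example, the trajectories $x\equiv0$ and $x\equiv2\zeta$ have the same output. No observer of any kind converges for both, so the limit $2\zeta$ is not a defect of the EKF.

\section{Links with earlier work}\label{links}

We first discuss the method, then compare the constants, and end with a variant of the filter.

\subsection{The virtual system and the filter}

Section 4.1 of the arXiv version of \cite{BS} interprets contraction of the virtual system as forgetting by the filter, regardless of where the true trajectory lies. Theorem \ref{sharp} shows that this needs a condition on the innovation. In its example the virtual system contracts near $\hat x$ for every $\bar\nu$, whereas the filter is unstable for $\bar\nu>\nu_*$. This can happen with exact measurements too: take $\alpha$ finite, and modify $f,h$ outside the ball so that some remote equilibrium has output $y_m$. Theorem \ref{threshold} shows that the interpretation is locally correct below $\nu_*$.

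Among the results known to us, the closest is \cite[Theorem 1.2]{DKT}, which proves forgetting of both the estimate and the Riccati matrix in the sense of moments. It requires $A+A^T$ to be uniformly and sufficiently negative, and a linear output with $C^TR^{-1}C$ a positive multiple of the identity. These structural conditions are relaxed in \cite{karvonen}, for linear outputs, but the conclusions there concern the estimation error. Neither condition is used above. On the other hand, those papers treat white noise and, for their models, establish the covariance bound a priori. Our measurements are continuous, and Assumption 1 remains a hypothesis on one solution.

Several ideas are borrowed. The term $V$ is the usual Lyapunov function of the EKF \cite{reif}, and completing the square to avoid a bound on $C$ is taken from \cite{BS}. Relative entropy was used as a Lyapunov function for optimal filters by Clark, Ocone and Coumarbatch \cite{clark}. Contraction of a fixed Riccati equation in the invariant metric of positive definite matrices goes back to Bougerol \cite{bougerol}; see \cite{sepulchre} for continuous time. A condition of the form ``residual times curvature is small'' is also classical for the Gauss--Newton method \cite{dennis}. What is added here is the use of \eqref{dD} for two Riccati equations with different coefficients, whose term $-k^2$ absorbs the feedback in \eqref{dV}. This produces an exact threshold, in which no bound on $A$, $C$ or $P^{-1}$ appears.

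\subsection{Comparison of rates and basins}

Let $\alpha=\infty$. For a rate $\gamma$, Corollary 2 of \cite{BS} requires $\sigma(0)\leq\zeta^+$, where $\zeta^+$ solves \eqref{zeta} with right side $\uq-2\gamma\op$. This radius is at most $\zeta$, and for a nonlinear model it tends to zero as $\gamma$ approaches $\gamma_0$. Since $\mu_{\op}(2\zeta^+)=\gamma$, the first bound in \eqref{basinbound} gives the same convergence to $\hat x$ on a ball twice as large. The second gives the rate $\gamma_0$ on the whole open ball of radius $2\zeta$, with a factor that grows near its boundary. Table \ref{comparison} lists the resulting Euclidean radii when $P\geq\up I$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{Rate}&\textbf{Radius, $\kappa_C=0$}&\textbf{Radius, $\kappa_A=0$}\\ \hline
\cite{reif}&$\dfrac{\uq\,\up}{4\op^2}$&$\dfrac{\up}{\op}\,\dfrac{\uq}{4\kappa_A\op}$&$\dfrac{\uq\,\ur}{4\overline c\,\kappa_C\op^2}$\\ \hline
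\cite{BS}&$\dfrac{\uq}{4\op}$&$\Bigl(\dfrac{\up}{\op}\Bigr)^{1/2}\dfrac{\uq}{4\kappa_A\op}$&$\dfrac{(\uq\,\up\,\ur)^{1/2}}{\sqrt2\,\kappa_C\op^{3/2}}$\\ \hline
Corollary \ref{basin}&$\dfrac{\uq}{2\op}$&$\Bigl(\dfrac{\up}{\op}\Bigr)^{1/2}\dfrac{\uq}{\kappa_A\op}$&$\dfrac{2(\uq\,\up\,\ur)^{1/2}}{\kappa_C\op^{3/2}}$\\ \hline
\end{tabular}
\caption{Convergence to the true state under exact measurements. The first two rows are as tabulated in \cite{BS}, with $\overline c$ a bound on $\norm C$. The last row refers to open balls and to the second bound in \eqref{basinbound}.}\label{comparison}
\end{table}

\subsection{The observer of \cite{reif}}

The observer of \cite{reif} adds a term $2\beta P$, with $\beta\geq0$, to \eqref{ekf2}. This replaces $A_i$ by $A_i+\beta I$ in both Riccati equations and leaves their difference unchanged. Identity \eqref{dD} and Lemmas \ref{coercive} and \ref{transfer} therefore remain valid, while \eqref{dV} gains the term $-2\beta V$. For $0<\gamma<\gamma_0$, the proof of Theorem \ref{threshold} then applies with $2\beta$ added to the right side of \eqref{ctheta}. A solution of this observer that satisfies Assumptions 1 and 2 is thus locally exponentially stable as soon as $\bar\nu\,\omega(0)<\gamma_0+\beta$. For a given $\op$, the extra term raises the tolerated innovation, although $\op$ itself may grow with $\beta$.

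\end{document}
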